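\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thrm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{exmpl}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}

\title{On the Latency of Multi-Class Erasure-Coded Storage:
Short Proofs and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Tandon and Clancy stated upper and lower bounds on the average latency
of each class in an $(n,k_1,\dots,k_R)$ Fork-Join storage system with Poisson
arrivals and exponential service, under three scheduling policies. For
first-come-first-serve (FCFS) and preemptive priority scheduling, we give short
proofs of their upper bounds, under the original load conditions, and of their
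lower bounds, for every class with $k_i<n$ in a stable system. The lower bounds
follow from one count of task completions, with no auxiliary queuing system.
The original theorems cannot be proved in full, because parts of them are false.
The FCFS lower bound can fail when $k_i=n$, and both bounds for non-preemptive
priority can fail with two servers. For $k_i=n$ we prove the FCFS and preemptive
lower bounds with the delay term multiplied by
$(\sum_{m\le n}m^{-2})^{-1}>6/\pi^2$. This factor is best possible for FCFS.
We do not decide whether it is needed under preemptive priority.
\end{abstract}

\begin{IEEEkeywords}
Erasure codes, Fork-Join queues, latency, priority scheduling, Little's law.
\end{IEEEkeywords}

\section{Introduction}
A distributed storage system that keeps a file on $n$ servers with an $(n,k)$
Maximum-Distance-Separable code can serve a read by asking every server and
using the first $k$ replies. The resulting $(n,k)$ Fork-Join queue is hard to
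solve, since its queues share their arrivals and cancel one another's work.
Its latency is therefore studied mainly through bounds.

Kumar, Tandon and Clancy \cite{KTC} allowed $R$ classes of data, each with its
own code, file size and request rate. Their main results, Theorems~1 and~2 of
\cite{KTC}, bound the average latency of each class from above and below under
FCFS, preemptive priority (PQ) and non-preemptive priority (N-PQ) scheduling.
Each bound is obtained by solving a modified system that is taken to be slower
or faster than the real one. These comparisons are not proved there, and some
of them fail. We look for the shortest complete argument for what is true.

This paper makes three contributions.
\begin{itemize}
\item The FCFS and PQ upper bounds are proved exactly as stated in \cite{KTC},
by a one-paragraph sample-path argument.
\item The FCFS and PQ lower bounds are proved exactly as stated for every class
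with $k_i<n$ in a stable system, that is, for every class stored with some
redundancy. We count the tasks of other jobs that must be completed ahead of a
given job and apply Little's law. One count covers both policies. For $k_i=n$
it gives the bounds up to a factor greater than $6/\pi^2$ in the delay term.
\item We show that this factor is sharp for FCFS, and that both N-PQ bounds are
false in general. Valid N-PQ bounds are given in the Appendix.
\end{itemize}
One assertion of the two theorems is thus neither proved nor refuted here: the
PQ lower bound for a class with $k_i=n$, without the factor.

\section{Related Work}
The closest predecessor of \cite{KTC} is the single-class analysis of Joshi,
Liu and Soljanin \cite{JLS}. Their upper bound uses the Split-Merge queue, in
which all servers start each job together. We use the same queue and supply only
the comparison. Stochastic comparisons for Fork-Join queues were developed much
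earlier by Baccelli, Makowski and Shwartz \cite{BMS}. Further bounds appear in
\cite{JSW,WLSZ}, stability with unequal servers is studied in \cite{GIP}, and
\cite{AL} surveys the area.

The lower bounds of \cite{JLS,KTC} follow Varki, Merchant and Chen \cite{VMC}
in dividing the life of a job into stages, one for each completed task. Each
stage is then bounded by a separate queue with Poisson input.
Section~\ref{sec:stagewise} shows that this step is not valid in general. With
one class, the sum over stages can be justified by viewing the system as a tandem
network with shared servers, as in Badita, Parag and Chamberland \cite{BPC}, and
comparing it with M/M/1 queues in series. With class-dependent service rates,
the flows between such queues need not be Poisson. We know of no earlier
complete proof of the multi-class lower bounds.

We keep the stages of \cite{VMC}, but treat them jointly by tagged-job
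accounting of the kind Cobham \cite{Cobham} used for a single server. The
weight $1/m_t$ in \eqref{eq:Q} was suggested by the observation of Joshi,
Soljanin and Wornell \cite{JSW} that at least $n-k+1$ tasks of a job start
together.

\section{System Model}
We use the model of \cite{KTC}, with $n\ge2$ servers and $R$ classes. Jobs of
class $i$ arrive as a Poisson process of rate $\lambda_i>0$ and place one task
at each server. Task sizes are exponential with rate $\mu_i$, and all arrival
processes and sizes are independent. In \cite{KTC}, $\mu_i=k_if\mu/l_i$ with
a freely chosen file size $l_i$, so $\mu_i$ can be any positive number. A job
of class $i$ leaves when $k_i$ of its tasks are completed, and its other tasks
are then cancelled. As in the analysis of \cite{KTC}, there is no wake-up delay.

A server \emph{holds} a job while its task of that job is neither completed nor
cancelled. A server that holds a job is never idle. FCFS ranks jobs by arrival
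time. PQ and N-PQ rank them by class, with class~1 first, and then by arrival
time. Under FCFS and PQ a server always works on the highest-ranked job that it
holds, and interrupted tasks are resumed. Under N-PQ it consults the ranking only
when it is free to start a task.

A job is in \emph{stage} $s$ while exactly $s-1$ of its tasks are completed.
It then has
\[ m_s=n-s+1 \]
holders.

\begin{exmpl}
Let $n=3$ and $k_i=2$. A new job of class $i$ has three holders. When one of them
completes its task, the job enters stage~2 with two holders. The next completion
ends the job and cancels the third task.
\end{exmpl}

\begin{Def}
The system is \emph{stable} if its Markov chain is positive recurrent. The
\emph{average latency} $T_i$ is the steady-state mean time from the arrival of a
class-$i$ job to its departure.
\end{Def}

Under PQ, classes $i+1,\dots,R$ have no effect on class $i$. We delete them when
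studying $T_i$, so that stability is required only of classes $1,\dots,i$.
We write $\rho_i=\lambda_i/\mu_i$, $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$.

\section{Preliminaries}
\subsection{The Multi-Class Single-Server Queue}
Consider one server with Poisson arrival rates $\lambda_r$, and service times
with means $h_r$ and second moments $g_r$. Put $\cS_i=\sum_{r\le i}\lambda_rh_r$.
The average latency of class $i$ under FCFS and PQ is \cite[Sec.~3.5]{BG}
\begin{align}
U_i^{\rm FCFS}&=h_i+\frac{\sum_{r\le R}\lambda_rg_r}{2(1-\cS_R)}
&&\text{if }\cS_R<1,\label{eq:UF}\\
U_i^{\rm PQ}&=\frac{h_i}{1-\cS_{i-1}}
+\frac{\sum_{r\le i}\lambda_rg_r}{2(1-\cS_{i-1})(1-\cS_i)}
&&\text{if }\cS_i<1.\label{eq:UP}
\end{align}
We take the service time of a class-$i$ job to be the $k_i$-th smallest of its
$n$ task sizes. This is a sum of independent exponentials of rates
$m_1\mu_i,\dots,m_{k_i}\mu_i$, so from now on
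\begin{equation}\label{eq:moments}
h_i=\sum_{s\le k_i}\frac1{m_s\mu_i},\qquad
g_i=h_i^2+\sum_{s\le k_i}\frac1{(m_s\mu_i)^2}.
\end{equation}

\subsection{Two Mean-Value Identities}
The following standard facts hold with values in $[0,\infty]$.
\begin{itemize}
\item[(F1)] If events occur at rate $\nu$ during a set of times determined by
the past, their expected number in that set is $\nu$ times its expected length
\cite{Bremaud}. We apply this to class-$r$ arrivals, with $\nu=\lambda_r$, and
to completions at a server working on class $r$, with $\nu=\mu_r$.
\item[(F2)] In steady state, a Poisson arrival sees the stationary distribution
\cite{Wolff}. By Little's law \cite{Little}, the mean number of class-$r$ jobs
that it finds in a given stage is $\lambda_r$ times the mean length of that stage.
\end{itemize}
By (F1), on average $k_r\rho_r$ servers work on class $r$. A stable system is
empty with positive probability, so it satisfies $\sum_rk_r\rho_r<n$.

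\subsection{An Inequality for Harmonic Sums}
Let $c_n=\big(\sum_{m=1}^nm^{-2}\big)^{-1}$, so that $6/\pi^2<c_n<1$. The next
lemma is the only source of the distinction between $k_i<n$ and $k_i=n$.

\begin{Lem}\label{lem:harm}
The inequality
\[ \sum_{s\le t}\frac{t-s+1}{m_s}\ \ge\ c\,n\sum_{s\le t}\frac1{m_s^2} \]
holds with $c=1$ for $1\le t<n$, and with $c=c_n$ for $1\le t\le n$.
\end{Lem}
\begin{proof}
For $t=n$ and $c=c_n$ both sides equal $n$. Otherwise put $d=n-t\ge1$. We need
$\sum_{d<m\le n}(1-d/m-n/m^2)\ge0$. For fixed $d$ this sum is zero at $n=d$,
and its increment from $n-1$ to $n$ is
\[
\frac{n-d-1}{n}-\sum_{d<m<n}\frac1{m^2}
\ \ge\ \frac{n-d-1}{n}-\sum_{d<m<n}\frac2{m(m+1)}
=\frac{n-d-1}{n}\Big(1-\frac2{d+1}\Big)\ \ge\ 0.\qedhere
\]
\end{proof}

\section{Main Results}
\subsection{Statements}
\begin{Thrm}\label{thm:upper}
Let $h_r$ and $g_r$ be given by \eqref{eq:moments}.
\begin{itemize}
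\item Under FCFS, if $\cS_R<1$, the system is stable and $T_i\le U_i^{\rm FCFS}$.
\item Under PQ, if $\cS_i<1$, classes $1,\dots,i$ are stable and
$T_i\le U_i^{\rm PQ}$.
\end{itemize}
\end{Thrm}

The lower bounds involve two sums over the classes that reach stage $s$:
\[
\sigma_{s,i}=\sum_{r\le i,\ k_r\ge s}\rho_r,\qquad
a_{s,i}=\sum_{r\le i,\ k_r\ge s}\frac{\rho_r}{\mu_r}.
\]
For $s\le k_i$ define
\begin{align}
F_{s,i}&=\frac1{m_s\mu_i}+\frac{a_{s,R}}{m_s(m_s-\sigma_{s,R})}
&&\text{under FCFS},\label{eq:FF}\\
F_{s,i}&=\frac1{(m_s-\sigma_{s,i-1})\mu_i}
+\frac{a_{s,i}}{(m_s-\sigma_{s,i-1})(m_s-\sigma_{s,i})}
&&\text{under PQ},\label{eq:FP}
\end{align}
and let $L_i=\sum_{s\le k_i}F_{s,i}$. The denominators are positive in a stable
system, since $s\sigma_{s,R}\le\sum_rk_r\rho_r<n\le sm_s$.

\begin{Thrm}\label{thm:lower}
Consider a stable system under FCFS or PQ.
\begin{itemize}
\item If $k_i<n$, then $T_i\ge L_i$. The other classes may use any $k_r\le n$.
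\item If $k_i=n$, then $T_i\ge h_i+c_n(L_i-h_i)$.
\end{itemize}
\end{Thrm}

The quantities $U_i$ and $L_i$ are exactly the bounds of
\cite[Theorems~1 and~2]{KTC}. In the notation used there,
$t_{s,r}=\rho_r/m_s$ and $\mathcal Z_s^i=1-\sigma_{s,i-1}/m_s$, and the classes
unfinished at stage $s$ are those with $k_r\ge s$. The same theorems assert
$T_i\ge L_i$ for $k_i=n$ as well, and assert under N-PQ that
\begin{align}
T_i&\le h_i+\frac{\sum_{r\le R}\lambda_rg_r}{2(1-\cS_{i-1})(1-\cS_i)}
\quad\text{if }\cS_i<1,\label{eq:NU}\\
T_i&\ge h_i+\sum_{s\le k_i}
\frac{a_{s,R}}{(m_s-\sigma_{s,i-1})(m_s-\sigma_{s,i})}.\label{eq:NL}
\end{align}

\begin{Thrm}\label{thm:false}
\leavevmode
\begin{itemize}
\item[(a)] For every $n\ge2$ and $c>c_n$, in particular for $c=1$, some stable
two-class FCFS system with $k_1=k_2=n$ has $T_2<h_2+c(L_2-h_2)$.
\item[(b)] Each of \eqref{eq:NU} and \eqref{eq:NL} fails for class~1 of some
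stable N-PQ system with $n=2$, $R=3$ and $\cS_3<1$.
\end{itemize}
\end{Thrm}

We prove Theorems~\ref{thm:upper} and~\ref{thm:lower} now, and
Theorem~\ref{thm:false} in Section~\ref{sec:counter}.

\subsection{Proofs for FCFS and Preemptive Priority Scheduling}
\subsubsection{Proof of Theorem~\ref{thm:upper}}
Feed the same jobs to a single server that uses the same policy, giving each
class-$r$ job its $k_r$-th smallest task size as service time. Start both systems
empty. Suppose that $J$ is the first job to leave the single server while still
present in the Fork-Join system. Whenever the single server worked on $J$, every
higher-ranked job that had arrived had left it, and so had left the Fork-Join
system too. At those times every holder of $J$ was working on $J$. Those times
add up to the $k_r$-th smallest task size of $J$, where $r$ is its class. Thus
$k_r$ tasks of $J$ are completed, a contradiction.

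Hence no job stays longer in the Fork-Join system than at the single server. In
particular, the former is empty whenever the latter is, which gives stability.
Averaging over jobs and using \eqref{eq:UF} and \eqref{eq:UP} gives the bounds.
\hfill$\square$

\medskip
\subsubsection{Proof of Theorem~\ref{thm:lower}}
Tag a class-$i$ job $B$ in steady state. Let $D_{s,i}$ be the mean length of its
stage $s$, and let $y_{s,i}$ be the mean total time that its holders spend on
other jobs during that stage. The $m_s$ holders never idle, and by (F1) they
spend mean total time $1/\mu_i$ on $B$ during the stage. Therefore
\begin{equation}\label{eq:stage}
D_{s,i}=\frac{1/\mu_i+y_{s,i}}{m_s}.
\end{equation}
For $1\le t\le k_i$ put
\[
I_{t,i}=\sum_{s\le t}y_{s,i},\qquad Q_{t,i}=\sum_{s\le t}(t-s+1)D_{s,i}.
\]
Thus $I_{t,i}$ measures the interference that $B$ suffers before its $t$-th
completion, and $Q_{t,i}$ is the mean time integral of the number of completions
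that $B$ still needs to reach $t$. Since $m_s\le n$,
\begin{equation}\label{eq:T}
T_i\ge h_i+I_{k_i,i}/n .
\end{equation}
We bound $I$ from below in terms of $Q$, and then $Q$ in terms of $I$.

\smallskip\noindent\emph{The count.}
Let $\cA_i$ be the set of classes whose earlier jobs rank above $B$, and $\cO_i$
the set of classes whose later jobs do. Under FCFS, $\cA_i=\{1,\dots,R\}$ and
$\cO_i=\emptyset$. Under PQ, $\cA_i=\{1,\dots,i\}$ and $\cO_i=\{1,\dots,i-1\}$.
We claim that
\begin{equation}\label{eq:count}
I_{t,i}\ \ge\ \sum_{r\in\cA_i}\rho_r\,Q_{t\wedge k_r,\,r}
+\sum_{r\in\cO_i}\rho_r\,Q_{t\wedge k_r,\,i}.
\end{equation}

Let $J$ be a class-$r$ job that ranks above $B$, and that is present when $B$
arrives or arrives during the first $t$ stages of $B$. When the later of the two
jobs arrives, let the earlier one have $u$ completed tasks. The other $n-u$
servers hold both jobs, and none of them can serve $B$ while it holds $J$.
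Now consider the moment of the $t$-th completion of $B$. If $J$ is still
present, at least $t-u$ of these servers have completed $B$, and hence $J$.
If $J$ has left, at least $k_r-u$ of them have completed $J$. In either case,
at least $((t\wedge k_r)-u)^+$ tasks of $J$ were completed by holders of $B$
during its first $t$ stages.

Sum this number over the class-$r$ jobs $J$. By (F2), those present when $B$
arrives contribute $\lambda_rQ_{t\wedge k_r,r}$ on average. By (F1), those
arriving later contribute $\lambda_rQ_{t\wedge k_r,i}$. By (F1) again, dividing
the mean number of completions by $\mu_r$ gives the mean time spent. This proves
\eqref{eq:count}.

\smallskip\noindent\emph{The matching identity.}
Put $w_{s,i}=F_{s,i}-1/(m_s\mu_i)>0$. Then
\begin{equation}\label{eq:match}
m_sw_{s,i}=\sum_{r\in\cA_i,\ k_r\ge s}\rho_rF_{s,r}
+\sum_{r\in\cO_i,\ k_r\ge s}\rho_rF_{s,i}.
\end{equation}
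Indeed, under FCFS both sides equal $a_{s,R}/(m_s-\sigma_{s,R})$. Under PQ,
\[
\rho_rF_{s,r}=\frac{a_{s,r}}{m_s-\sigma_{s,r}}
-\frac{a_{s,r-1}}{m_s-\sigma_{s,r-1}}\qquad(k_r\ge s).
\]
The right side of \eqref{eq:match} is therefore
$a_{s,i}/(m_s-\sigma_{s,i})+\sigma_{s,i-1}F_{s,i}$, and \eqref{eq:match} is a
rearrangement of \eqref{eq:FP}.

\smallskip\noindent\emph{The comparison.}
Fix $i$. Let $c=1$ if $k_i<n$, and $c=c_n$ otherwise. Let
\[
\theta=\min_{r,\ t\le k_r\wedge k_i}\ \frac{I_{t,r}}{n\sum_{s\le t}w_{s,r}} .
\]
Suppose that $\theta<c$. For $s\le t$ we have $m_t\le m_s\le(t-s+1)m_t$. So for
every pair $(t,r)$ in the minimum, \eqref{eq:stage} and Lemma~\ref{lem:harm} give
\begin{equation}\label{eq:Q}
Q_{t,r}=\sum_{s\le t}\frac{t-s+1}{m_s}\Big(\frac1{\mu_r}+y_{s,r}\Big)
\ \ge\ cn\sum_{s\le t}\frac1{m_s^2\mu_r}+\frac{I_{t,r}}{m_t}
\ >\ \theta n\sum_{s\le t}\frac{F_{s,r}}{m_s}.
\end{equation}
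Substitute these bounds into \eqref{eq:count}, which holds for every class, and
collect the terms of each stage by \eqref{eq:match}. The result is
$I_{t,r}>\theta n\sum_{s\le t}w_{s,r}$ for every pair in the minimum, which is
impossible for the pair that attains it. Hence $\theta\ge c$, and \eqref{eq:T}
yields
\[
T_i\ \ge\ h_i+c\sum_{s\le k_i}w_{s,i}=h_i+c(L_i-h_i).
\]
This proves both parts of the theorem.\hfill$\square$

\section{Counterexamples and Discussion}\label{sec:counter}
The systems used for Theorem~\ref{thm:false} satisfy $n\sum_r\rho_r<1$. The total
remaining size of all tasks falls at rate at least one while the system is
nonempty. Its busy periods therefore lie within those of an M/G/1 queue of load
$n\sum_r\rho_r$, whose service times have finite moments. So each of these
systems is stable, has finite average latencies, and is empty with probability
at least $1-n\sum_r\rho_r$.

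\subsection{FCFS without Redundancy: Proof of Theorem~\ref{thm:false}(a)}
The idea is that a very long job is delayed, in effect, only by the queue in
front of its longest task. For small $\varepsilon>0$ take $k_1=k_2=n$ and
\[
(\lambda_1,\mu_1)=(\varepsilon,1),\qquad
(\lambda_2,\mu_2)=(\varepsilon^4,\varepsilon).
\]
No task is cancelled, so each server is an M/G/1 queue of load
$\rho=\varepsilon+\varepsilon^3$. By the standard moment formulas
\cite[Ch.~5]{Kleinrock}, the stationary workload $W_j$ of server $j$ satisfies
\[
\E W_j=\frac{\sum_r\lambda_r/\mu_r^2}{1-\rho}=\varepsilon+O(\varepsilon^2),\qquad
\E W_j^2=2(\E W_j)^2+\frac{2\sum_r\lambda_r/\mu_r^3}{1-\rho}=O(\varepsilon).
\]
A class-2 job has task sizes $X_1,\dots,X_n$, independent of the workloads that
it finds. Let $X_{j^*}$ be the largest, and let $G$ be its lead over the second
largest. The latency of the job is
\[
\max_j(W_j+X_j)\le X_{j^*}+W_{j^*}+\big(\max_jW_j-G\big)^+ .
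\]
Since $G$ is exponential with rate $\varepsilon$, we have
$\E(x-G)^+\le\varepsilon x^2/2$ for $x\ge0$. Hence
\[
T_2-h_2\le\E W_1+\tfrac12\varepsilon n\,\E W_1^2=\varepsilon+O(\varepsilon^2).
\]
On the other hand, \eqref{eq:FF} gives
$L_2-h_2\ge\sum_{s\le n}\varepsilon/m_s^2=\varepsilon/c_n$. For $c>c_n$ the claim
follows once $\varepsilon$ is small.\hfill$\square$

\subsection{Non-Preemptive Priority: Proof of Theorem~\ref{thm:false}(b)}
Here a slow low-priority job sometimes runs on only one server. This hurts a
high-priority job that needs both servers, and helps one that needs either.
For large $M$ take $n=2$ and
\[
\lambda_1=\lambda_2=\lambda_3=\tfrac18,\qquad
(\mu_1,\mu_2,\mu_3)=(M^2,M,\tfrac12),\qquad
k_1\in\{1,2\},\quad k_2=2,\quad k_3=1 .
\]
Then $\cS_3\le2\sum_r\rho_r\le3/4$. For $i=1$, the right side of \eqref{eq:NU} is
$1/8+O(M^{-2})$, and the right side of \eqref{eq:NL} exceeds
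$\rho_3/(4\mu_3)=1/8$.

Let $\beta$ be the stationary number of servers working on class~3, and put
$p=\Prob(\beta=1)$. Since $\E\beta=\rho_3=1/4$,
\[
\Prob(\beta\ge1)=\tfrac18+\tfrac p2,\qquad \Prob(\beta=2)=\tfrac18-\tfrac p2 .
\]
We claim that $p\ge\gamma/M$ for a constant $\gamma>0$. Busy periods begin at
rate at least $\frac38\cdot\frac14$. With probability bounded away from zero
uniformly in $M$, the first five events of a busy period are two class-3
arrivals, a class-2 arrival, the departure of the first class-3 job, and the
completion of one class-2 task. The freed server then starts the second class-3
job alone. This state has $\beta=1$ and lasts for mean time $1/(M+7/8)$, which
proves the claim.

\emph{The upper bound fails for $k_1=2$.} A class-1 job that finds $\beta\ge1$
cannot finish before the class-3 job in service ends. That job ends at rate at
most $2\mu_3=1$. Hence $T_1\ge\Prob(\beta\ge1)\ge1/8+\gamma/(2M)$, contradicting
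\eqref{eq:NU} for large $M$.

\emph{The lower bound fails for $k_1=1$.} Let $V$ be the time from the arrival of
a class-1 job $B$ until some server is not occupied by class~2 or~3. If
$\beta=2$, then $V$ has mean~1. Otherwise $V>0$ only if a server is working on
class~2. This has probability at most $2\rho_2=1/(4M)$, and $V$ then has mean at
most $1/M$. After time $V$, and until $B$ leaves, the available server works only
on $B$ and earlier class-1 jobs. By (F2), their mean number is at most
$1+\lambda_1T_1$. Thus
\[
T_1\le\frac18-\frac p2+\frac1{4M^2}+\frac{1+T_1/8}{M^2}.
\]
As $T_1$ is finite, $T_1\le1/8-\gamma/(2M)+O(M^{-2})$, contradicting
\eqref{eq:NL} for large $M$.\hfill$\square$

\subsection{Why the Stages Are Treated Together}\label{sec:stagewise}
The derivations in \cite{JLS,KTC} rest on the inequality $D_{s,i}\ge F_{s,i}$ for
each stage. It can fail even with one class. Let $n=k=2$, with arrival rate
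$\lambda$, task rate $\mu$ and $\rho=\lambda/\mu<1$. Nelson and Tantawi \cite{NT}
showed that the average latency is $D_1+D_2=(12-\rho)/(8(\mu-\lambda))$. Each
server is an M/M/1 queue, so $2D_1+D_2=2/(\mu-\lambda)$. It follows that
\[
D_2=\frac{1-\rho/4}{\mu-\lambda}<\frac1{\mu-\lambda}=F_2 .
\]
Our proof avoids this problem because \eqref{eq:count} does not specify the stage
in which the interference occurs.

\section{Conclusions}
Under FCFS and PQ, the upper bounds of \cite{KTC} follow by considering the first
job that could violate them. In a stable system, the lower bounds for classes
with $k_i<n$ follow from a count of task completions. For $k_i=n$ the count loses
the factor $c_n$ in the delay term, and under FCFS this loss cannot be avoided.
The two N-PQ bounds do not hold in general. We leave open whether the PQ lower
bound holds without the factor when $k_i=n$. For the highest class it reduces to
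the known single-class bound \cite{VMC,JLS}, so the question concerns $i\ge2$.

\appendices
\section{Valid Bounds for Non-Preemptive Priority}
The following bounds can be used in place of \eqref{eq:NL} and \eqref{eq:NU}.
They are not needed for the results above.

\begin{Prop}
Consider a stable N-PQ system.
\begin{itemize}
\item[(a)] Both conclusions of Theorem~\ref{thm:lower} hold when $F_{s,i}$ is
defined recursively by
\[
(m_s-\rho_i)F_{s,i}=\frac1{\mu_i}+\sum_{r<i,\ k_r\ge s}\rho_rF_{s,r}.
\]
\item[(b)] If $\sum_r\rho_r<1$, then
\[
T_i\le h_i+\frac{\sum_{r\le R}k_r\rho_r/\mu_r}
{(n-k_i+1)(1-\sigma_{1,i-1})(1-\sigma_{1,i})}.
\]
\end{itemize}
\end{Prop}
\begin{proof}
(a) No server starts a class-$i$ job while it holds an earlier job of class
$r\le i$. Counting only these jobs gives \eqref{eq:count} with
$\cA_i=\{1,\dots,i\}$ and $\cO_i=\emptyset$. For these sets the recursion is
\eqref{eq:match}, and the rest of the proof is unchanged.

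(b) Let $v_i$ be the mean time that a class-$i$ task waits before it is started
or cancelled. It is finite, because the busy periods of a server lie within those
of the M/G/1 queue without cancellations. By symmetry $I_{k_i,i}=nv_i$, so
\eqref{eq:stage} gives $T_i\le h_i+nv_i/m_{k_i}$.

A task waits only for the task in service, for waiting tasks of classes
$r\le i$, and for later arrivals of classes $r<i$. The first of these has mean
remaining size $b=\sum_rk_r\rho_r/(n\mu_r)$. By (F1) and the argument of (F2),
\[
v_i\le b+\sum_{r\le i}\rho_rv_r+\sigma_{1,i-1}v_i .
\]
Put $b_i=b+\sum_{r\le i}\rho_rv_r$. The last inequality says that
$(1-\sigma_{1,i})v_i\le b_{i-1}$, and so
$(1-\sigma_{1,i})b_i\le(1-\sigma_{1,i-1})b_{i-1}\le\dots\le b$. Hence
$v_i\le b/((1-\sigma_{1,i-1})(1-\sigma_{1,i}))$, which proves the bound.
\end{proof}

\end{document}
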